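# OPTIMAL RATES FOR RIDGE FUNCTION FIELDS WITH A FIXED FINITE BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ridge function field is a one-hidden-layer network in $x\in\mathbb R^d$ whose weights are expanded in a basis of functions of $t\in\mathbb R^p$. We ask whether this basis has to grow with the sample size. The regression function is an arbitrary mixture of neurons whose weights are $s$-Hölder in $t$. With $D=d+p$, the minimax risk over this class is shown to be of order $n^{-s/(s+p)}$ if $s<p$, and $n^{-(D+1-p/s)/(2D+1-p/s)}$ if $s>p$. For every squashing function, least squares attains these rates up to a logarithmic factor with constant outer weights and polynomial inner weights of fixed degree. When $s\ge1$, fields in which only the outer weights vary need polynomially more coefficients, whatever their basis.

*Index Terms* — Ridge function fields, varying coefficients, minimax rates, metric entropy, least squares.

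*AMS Classification:* 62G08, 41A30, 41A46.

## 1 Introduction

In ocean color remote sensing, a quantity $Y$ is retrieved from a measured spectrum $X$, and the retrieval rule changes with the viewing geometry $T$. Pelletier and Frouin (2006) model such a rule by a *ridge function field*

$$(x,t)\mapsto\sum_{j=1}^K c_j(t)\,\sigma\big(\langle a_j(t),x\rangle+b_j(t)\big)+c_0(t),\tag{1.1}$$

where each weight is a combination of $L$ basis functions of $t$. Frouin and Pelletier (2009) proved that least squares over these models is strongly consistent when $K$ and $L$ both tend to infinity at a suitable speed. They treated the full family $\mathcal F_n$ and the subfamily $\tilde{\mathcal F}_n$ in which only the $c_j$ vary, and they left rates of convergence open.

The form of (1.1) suggests that $K$ governs the resolution in $x$ and $L$ the resolution in $t$. The same division appears in the theory of hypernetworks, where the map producing the weights grows with the required accuracy (Galanti and Wolf, 2020). We ask whether it is necessary. *If the weights of the true field range over an infinite-dimensional smoothness class, is anything lost by keeping $L$ fixed?* Consistency is not lost, since an affine basis already gives all ordinary networks in $(x,t)$. The question concerns the rate.

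We study it on the closed convex hull $\mathcal B^s$ of the terms of (1.1) with $s$-Hölder weights and arbitrary steepness. For constant weights, such hulls were studied by Barron (1993) and Makovoz (1996), and Siegel and Xu (2024) showed that their entropy is of order $\varepsilon^{-2d/(d+1)}$. Their upper bound requires the neurons to form a finite-dimensional family. Here single neurons already have entropy of order $\varepsilon^{-2p/s}$. The general theory of convex hulls (Carl, Kyrezi, and Pajor, 1999) gives the right order when $s<p$, but for $s>p$ it gives only $\varepsilon^{-2}$ up to logarithms. We determine the exact order, which is smaller by a power.

Our main result is that a fixed basis attains the corresponding minimax rate, up to a logarithmic factor. The obstacle is localization in $t$. Wedgelets and surflets approximate a curved edge by restricting polynomial edges to dyadic cubes (Donoho, 1999; Chandrasekaran, Wakin, Baron, and Baraniuk, 2009). Deep networks localize by means of further layers (Petersen and Voigtlaender, 2018; Imaizumi and Fukumizu, 2019). Rational approximation in the manner of Newman (1964) requires a growing degree. We combine three classical integrals to write a localized edge *exactly* as a mixture of differences of neurons of bounded degree, and then sparsify this mixture.

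Section 2 defines the class and states the results. Section 3 contains the proofs.

## 2 Ridge function fields with a fixed basis

Let $d,p\ge1$, $D=d+p$, $\mathcal S=[0,1]^p$, and $\Omega=[0,1]^d\times\mathcal S$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(\Omega)$ under Lebesgue measure, and $\mathcal N(\varepsilon,\cdot)$ for covering numbers in that norm. Throughout, $\sigma$ is any *squashing function*, that is, a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Fix $s>0$ and $R\ge2$, and put $\bar s=\lceil s\rceil$. Let $\mathcal C^s$ be the set of functions on $\mathcal S$ whose partial derivatives of orders $0,\dots,\bar s-1$ are bounded by $R$, those of order $\bar s-1$ being Hölder with exponent $s-\bar s+1$ and constant $R$. A *moving neuron* is a function

$$(x,t)\mapsto c(t)\,\sigma\big(\lambda(\langle a(t),x\rangle+b(t)-v)\big),\qquad \lambda>0,\quad v\in\mathbb R,$$

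where $b$, $c$, and the coordinates of $a$ lie in $\mathcal C^s$, with $|c(t)|\le1$ and $|a(t)|\ge1$ for all $t$. The last condition prevents $\lambda$ from absorbing the radius $R$.

Let $\mathcal B^s$ be the closed convex hull of the moving neurons in $L_2(\Omega)$. We shall see that it does not depend on $\sigma$. Its size is described by the exponent

$$\gamma=\frac{s}{2p}\quad\text{if }s\le p,\qquad\qquad \gamma=\frac12+\frac{1-p/s}{2D}\quad\text{if }s\ge p.$$

Fix $C_0\ge1$. Let $\mathcal P^s$ be the set of distributions of $(X,T,Y)$ such that $|Y|\le1$, the law $\mu$ of $(X,T)$ has a density on $\Omega$ bounded by $C_0$, and the regression function $m$ belongs to $\mathcal B^s$. For an estimate $\hat m$ based on $n$ independent observations, set

$$\mathcal E_n(\hat m)=\sup_{\mathcal P^s}\ \mathbb E\int(\hat m-m)^2\,d\mu .$$

Let $\mathcal F(K,\ell)$ be the set of fields (1.1) in which the $c_j$ are *constants* in $[-K,K]$, while $b_j$ and the coordinates of $a_j$ are polynomials of degree at most $\ell$ in each variable. This is the family $\mathcal F_n$ of Frouin and Pelletier (2009) for the monomial basis, with $L_n^a=L_n^b=(\ell+1)^p$, $L_n^c=1$, and $\rho_n=K$.

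Define $m_n$ by minimizing the empirical $L_2$ risk over $\mathcal F(K_n,\ell)$ to within $1/n$, and truncating the result to $[-1,1]$. Below, $C$ denotes positive constants depending only on $d,p,s,R,C_0,\ell$, and $\asymp$ means equality up to such constants.

**Theorem 2.1** *Fix an integer $\ell\ge28\lceil s\rceil$, and suppose that $s\ne p$.*

*(i) For every $K\ge2$,*

$$\sup_{m\in\mathcal B^s}\ \inf_{f\in\mathcal F(K,\ell)}\|m-f\|\le CK^{-\gamma}.$$

*(ii) If $n\ge2$ and $K_n=\lceil(n/\log n)^{1/(2\gamma+1)}\rceil$, then*

$$\mathcal E_n(m_n)\le C\Big(\frac{\log n}{n}\Big)^{2\gamma/(2\gamma+1)}.$$

*If $s=p$, then (i) holds with an extra factor $\log K$, and (ii) holds with an extra factor $\log n$ for $K_n=\lceil\sqrt{n\log n}\,\rceil$.*

No other basis, and no other estimate, improves the exponent in (ii).

**Theorem 2.2** *If $s\ne p$, then, as $\varepsilon\to0$ and $n\to\infty$,*

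$$\log\mathcal N(\varepsilon,\mathcal B^s)\asymp\varepsilon^{-1/\gamma}\qquad\text{and}\qquad\inf_{\hat m}\mathcal E_n(\hat m)\asymp n^{-2\gamma/(2\gamma+1)}.$$

*If $s=p$, the lower bounds still hold, and the upper bounds hold with extra factors $\log^2(1/\varepsilon)$ and $\log n$, respectively.*

Finally, let $\mathcal T(L)$ be any $L$-dimensional subspace of $L_2(\mathcal S)$. Let $\tilde{\mathcal F}(K,L)$ be the set of fields (1.1) with constant $a_j,b_j$ and arbitrary $c_j\in\mathcal T(L)$.

**Theorem 2.3** *Let $d_*=\min(d,p)$. For all $K,L\ge1$ and every choice of $\mathcal T(L)$,*

$$\sup_{m\in\mathcal B^s}\ \inf_{f\in\tilde{\mathcal F}(K,L)}\|m-f\|\ge\frac1C\Big(K^{-1/(2d_*)}+L^{-1/(2p)}\Big).$$

Thus the rate depends on which weights vary. With $W$ coefficients in all, inner weights of fixed degree give an error $O(W^{-\gamma})$ for $s\ne p$. Outer weights alone cannot do better than order $W^{-1/(2p+2d_*)}$, and this exponent is smaller than $\gamma$ whenever $s\ge1$. The width is also the only parameter that needs tuning. If it is chosen by sample splitting, the bounds in Theorem 2.1(ii) hold for all $s\le\lfloor\ell/28\rfloor$ without knowledge of $s$ or $R$ (see Section 3.2).

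For $s<p$, the minimax rate is $n^{-s/(s+p)}$, which is the rate for a single boundary (Korostelev and Tsybakov, 1993). The range $s\le p$ of Theorem 2.2 follows from known arguments, as in the work of Gao and Wellner (2007) on monotone functions. The range $s>p$, and Theorem 2.1 for all $s$, appear to be new. For $s>p$, mixtures are harder to estimate than single neurons, but the rate is faster than $n^{-1/2}$ in every dimension. As $s\to\infty$, $\gamma$ tends to the exponent of Siegel and Xu (2024) in dimension $D$.

We do not know whether the logarithmic factors are needed, and the constant $28$ has not been optimized. As in Frouin and Pelletier (2009), the inner coefficients are unconstrained, and the cost of computing $m_n$ is not analyzed.

## 3 Proofs

### 3.1 Technical Lemmas

Let $H=\mathbf 1_{[0,\infty)}$. Let $\mathcal D$ be the set of functions

$$\phi=c\,H(y),\qquad y(x,t)=\langle a(t),x\rangle+b(t)-v,$$

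with $a,b,c$ as in Section 2. We may assume $|v|\le(d+1)R+1$. Note that $\mathcal D=-\mathcal D$.

The identity $\sigma(u)=\int H(u-w)\,d\sigma(w)$ holds outside a countable set. Since $a(t)\neq0$, every moving neuron is therefore almost everywhere an average of elements of $\mathcal D$. Conversely,

$$\sigma(\lambda^2u+\lambda)\to H(u)\quad\text{as }\lambda\to\infty,\quad\text{for every }u\in\mathbb R.\tag{3.1}$$

Hence $\mathcal B^s$ is the closed convex hull of $\mathcal D$.

For a nonzero vector $a$, integration along its largest coordinate gives

$$\operatorname{vol}\big\{x\in[0,1]^d:|\langle a,x\rangle+b|\le\tau\big\}\le2\sqrt d\,\tau/|a|.\tag{3.2}$$

We use this together with the fact that $H(y)\ne H(y')$ implies $|y|\le|y-y'|$.

Let $P_i$ be the orthogonal projection onto the functions that are constant on the dyadic cubes of side $2^{-i}$ in $\Omega$. Its rank is $2^{iD}$.

We also recall a standard oracle inequality (Györfi, Kohler, Krzyżak, and Walk, 2002, Theorem 11.4 and the proof of Theorem 11.5). Suppose that $|Y|\le1$, and that $\hat m$ is the truncation to $[-1,1]$ of a function minimizing the empirical risk over a class $\mathcal F$ to within $1/n$. Then

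$$\mathbb E\int(\hat m-m)^2d\mu\le2\inf_{f\in\mathcal F}\int(f-m)^2d\mu+C\,\frac{1+\log\mathcal N_1}{n},\tag{3.3}$$

where $\mathcal N_1$ is the largest empirical $L_1$ covering number of $\mathcal F$ on $n$ points at radius $1/(80n)$.

We now prepare the localization formula. For $u\in\mathbb R$ and $\eta>0$, put

$$w=\frac{1-u^{6\bar s}}{1+u^{6\bar s}},\qquad r_\eta(u)=\frac{\eta w}{w^2+\eta^2}+\frac{\eta}{1+\eta^2}=\frac{\eta(1+w)(w+\eta^2)}{(w^2+\eta^2)(1+\eta^2)}.$$

This is a rational function of $u$ of degree at most $12\bar s$ with positive denominator, and $|r_\eta|\le1$. The last expression gives $|r_\eta|\le(1+w)/\eta$ for $\eta\ge1$, and $|r_\eta|\le(1+w)(\sqrt{\eta/|w|}+\eta)$ for $\eta\le1$. Write $[\eta]=\min(\eta,1/\eta)$ and $e(u)=2(1+w)|w|^{-1/2}$. Then

$$|r_\eta(u)|\le[\eta]^{1/2}e(u),\qquad\int_{\mathbb R}(1+|u|)^{3s}e(u)\,du<\infty.\tag{3.4}$$

The integral is finite because $w$ has simple zeros and $1+w=2/(1+u^{6\bar s})$.

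On the set of parameters $(\vartheta,\xi,\eta_1,\dots,\eta_p)\in(0,\pi)\times(0,\infty)^{p+1}$, define

$$d\nu=d\vartheta\,\frac{d\xi}{\xi}\prod_{k=1}^p\frac{d\eta_k}{\eta_k},\qquad\omega=\big([\xi][\eta_1]\cdots[\eta_p]\big)^{1/2}\le1.$$

Every positive power of $\omega$ is $\nu$-integrable.

**Lemma 3.1** *Let $Q\subseteq\mathcal S$ be a dyadic cube with center $t_Q$ and side $h$, and put $u=2(t-t_Q)/h$. Let $q$ be a function on $\mathcal S$ with $|q|\le1/2$, and let $y_0,y_1$ be functions on $\Omega$. Set*

$$z=q\prod_{k=1}^pr_{\eta_k}(u_k),\qquad B=1+2z\cos\vartheta+z^2,\qquad g=H(y_0+\xi By_1)-H(y_0+\xi y_1).$$

*At every point where $y_0y_1\ne0$ and $|u_k|\neq1$ for all $k$, we have the absolutely convergent representation*

$$\mathbf 1_Q\,q\,\big(H(y_1)-H(y_0)\big)=\pi^{-p-1}\int g\cos\vartheta\;d\nu .$$

*Proof.* We have $1/4\le B\le9/4$ and $|B-1|\le3|z|$. If $y_0$ and $y_1$ have the same sign, then $g=0$. Otherwise, $g$ has constant sign and modulus one for $\xi$ strictly between $|y_0/y_1|$ and $|y_0/y_1|/B$, and vanishes outside the closure of this interval. In both cases we obtain Frullani's formula

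$$\int_0^\infty g\,\frac{d\xi}\xi=\big(H(y_1)-H(y_0)\big)\log B.$$

Next, the expansion $\log B=2\sum_{k\ge1}(-1)^{k+1}z^k\cos(k\vartheta)/k$ gives

$$\int_0^\pi\log B\,\cos\vartheta\,d\vartheta=\pi z.$$

Finally, for each coordinate,

$$\int_0^\infty r_\eta(u_k)\,\frac{d\eta}\eta=\frac\pi2\operatorname{sign}w(u_k)+\frac\pi2=\pi\,\mathbf 1_{\{|u_k|<1\}}.$$

These three identities give the formula. Absolute convergence follows from $\int|g|\,d\xi/\xi\le|\log B|\le C|z|$ and (3.4). □

The next lemma refines Maurey's sampling bound by matching a finite-dimensional component exactly. The idea of preserving linear constraints while rounding comes from discrepancy theory (Beck and Fiala, 1981; Matoušek, 1996).

**Lemma 3.2** *Let $N\ge1$, and let $V$ be a subspace of dimension at most $N$ of a Hilbert space. Suppose that all elements of a set $\mathcal G$ lie within $\Delta>0$ of $V$. Then every convex combination of elements of $\mathcal G$ lies within $2\Delta/\sqrt N$ of a convex combination with at most $3N+2$ terms, repetitions allowed, whose weights are at most $1/N$.*

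*Proof.* Let $\sum\alpha_kg_k$ be the given combination. By repeating terms we may assume $\alpha_k\le1/N$. Write $g_k=v_k+e_k$ with $v_k\in V$ and $\|e_k\|\le\Delta$. Let $\beta$ minimize

$$\Phi(\beta)=\Big\|\sum(\beta_k-\alpha_k)e_k\Big\|^2-2\Delta^2|\beta-\alpha|^2$$

subject to $0\le\beta_k\le1/N$, $\sum\beta_k=1$, and $\sum\beta_kv_k=\sum\alpha_kv_k$. We have $\Phi(\beta)\le\Phi(\alpha)=0$ and $|\beta-\alpha|^2\le|\beta|^2+|\alpha|^2\le2/N$. This gives the error bound.

Let $F=\{k:0<\beta_k<1/N\}$. The vectors $\zeta\in\mathbb R^F$ with $\sum\zeta_k=0$ and $\sum\zeta_kv_k=0$ form a space of dimension at least $|F|-N-1$. On this space, the second-order condition for a minimum gives $\|\sum\zeta_ke_k\|^2\ge2\Delta^2|\zeta|^2$. The Gram matrix of $(e_k)_{k\in F}$ has trace at most $|F|\Delta^2$, so $2(|F|-N-1)\le|F|$. Thus $|F|\le2N+2$, and at most $N$ further weights equal $1/N$. □

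Our lower bounds use nearly orthogonal ridge functions, following Makovoz (1996) and Siegel and Xu (2024), in the following lattice form.

**Lemma 3.3** *Let $0\le r<D$ be an integer, let $\delta>0$, and let $\psi$ be a measurable function on $[0,1]^r$. For $(j,k)\in\mathbb Z\times\mathbb Z^r$, let $f_{j,k}$ be the indicator of the slab*

$$\big\{(y,z)\in\mathbb R\times[0,1]^r:\ 0\le y-\psi(z)-\delta(j+\langle k,z\rangle)<\delta/4\big\}.$$

*(i) Every finite sum satisfies $\int\big|\sum\alpha_{j,k}f_{j,k}\big|^2\ge(\delta/C)\sum\alpha_{j,k}^2$.*

*(ii) If $M$ of these slabs lie in $[0,1]^{1+r}$, the squared distances of their indicators to any subspace of $L_2([0,1]^{1+r})$ of dimension at most $M/2$ sum to at least $\delta M/C$.*

*Proof.* A change of the variable $y$ reduces (i) to $\psi=0$ and $\delta=1$. The Fourier transform of $\mathbf 1_{[0,1/4)}$ has modulus $\sin(\pi\xi/4)/(\pi\xi)\ge1/(2\pi)$ for $\xi\in[1,2]$. By Plancherel's theorem in $y$, the integral is at least

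$$\frac1{4\pi^2}\int_1^2\int_{[0,1/\xi]^r}\Big|\sum\alpha_{j,k}e^{-2\pi\mathrm i\xi(j+\langle k,z\rangle)}\Big|^2dz\,d\xi\ \ge\ \frac{2^{-r}}{4\pi^2}\sum\alpha_{j,k}^2 .$$

The last step uses orthogonality first in $z$ and then in $\xi$.

For (ii), let $U\alpha=\sum\alpha_{j,k}f_{j,k}$ on $\mathbb R^M$, and let $P$ project onto the subspace. The sum in question is the squared Hilbert–Schmidt norm of $(I-P)U$. This operator equals $U$ on the kernel of $PU$, which has dimension at least $M/2$. Now apply (i). □

### 3.2 Proof of Theorem 2.1

For (i), we may assume that $K$ is large. Put $N=\lfloor K/10\rfloor$ and $h_j=2^{-j}$. Let $\phi=cH(y)\in\mathcal D$.

*Step 1: decomposition into blocks.* For a dyadic cube $Q\subseteq\mathcal S$, let $a_Q,b_Q,c_Q$ be the Taylor polynomials of $a,b,c$ of degree $\bar s-1$ at $t_Q$. Their errors on $\mathcal S$ are at most $C|t-t_Q|^s$.

Choose a constant $h_*>0$ such that $|a_Q(t)-a(t)|\le1/2$ whenever $|t-t_Q|\le3h_*$. Then choose a constant $\Lambda$ so large that

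$$y_Q(x,t)=\langle a_Q(t),x\rangle+b_Q(t)-v-\Lambda|t-t_Q|^{2\bar s}$$

is negative on $\Omega$ whenever $|t-t_Q|\ge h_*$. We still have $|y_Q-y|\le C|t-t_Q|^s$. Fix $J_0\geq 1$ with $\sqrt p\,h_{J_0}\le h_*$. None of these constants depends on $\phi$ or $Q$.

Let $\phi_j=\sum_Q\mathbf 1_Qc_QH(y_Q)$, summed over the cubes of side $h_j$, and let $J_1=\lceil(2\gamma/s)\log_2N\rceil$. By (3.2),

$$\|\phi-\phi_{J_1}\|\le Ch_{J_1}^{s/2}\le CN^{-\gamma}.\tag{3.5}$$

If $Q'$ is the parent of $Q$, then

$$c_QH(y_Q)-c_{Q'}H(y_{Q'})=c_{Q'}\big(H(y_Q)-H(y_{Q'})\big)+(c_Q-c_{Q'})\big(H(y_Q)-H(-1)\big).$$

At level $J_0$ we replace $c_{Q'}$ by $0$ and omit the first term. Telescoping shows that $\phi_{J_1}$ is $C_1$ times a sum of *blocks* $\mathbf 1_Qq(H(y_1)-H(y_0))$, with at most $2h_j^{-p}$ blocks at each level $j\in[J_0,J_1]$. The constant $C_1$ is chosen so that $|q|\le1/2$ on $\mathcal S$. In each block $y_1=y_Q$, and $y_0$ is either $y_{Q'}$ or $-1$. For a block of side $h$,

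$$|q|\,|y_1-y_0|\le C(h+|t-t_Q|)^s\quad\text{on }\Omega.\tag{3.6}$$

At level $J_0$ this holds because $h_{J_0}$ is a constant.

*Step 2: removing the indicators.* Since $y_0y_1$ is a nonzero polynomial, Lemma 3.1 applies to each block almost everywhere. Multiplying $y_0+\xi By_1$ by the square of the denominator of $z$ gives

$$g=H(G_1)-H(G_2),\tag{3.7}$$

where $G_1,G_2$ are affine in $x$ and have degree at most $2(12\bar s+\bar s)+2\bar s=28\bar s$ in each coordinate of $t$.

Put $\tilde y=(y_0+\xi y_1)/(1+\xi)$. We have

$$\frac{y_0+\xi By_1}{1+\xi B}-\tilde y=\frac{\xi(B-1)(y_1-y_0)}{(1+\xi)(1+\xi B)}.$$

Hence, by (3.6), wherever $g\ne0$,

$$|\tilde y|\le C\,[\xi]\,(h+|t-t_Q|)^s\prod_k|r_{\eta_k}(u_k)|.\tag{3.8}$$

If $|t-t_Q|\ge2h_*$, both $y_0$ and $y_1$ are negative, so $g=0$. For the other values of $t$, the $x$-gradient of $\tilde y$ has norm at least $1/C$, unless $g$ vanishes on all of $\Omega$. Indeed, if $y_0=y_{Q'}$, the gradient is within $1/2$ of $a(t)$. If $y_0=-1$, it equals $\xi a_Q(t)/(1+\xi)$, and $g\not\equiv0$ forces $\xi\ge1/C$ because $B$ and $y_1$ are bounded.

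We may therefore integrate in $x$ using (3.2) and (3.8), and then in $t$ using (3.4) and $1+|u|\le\prod_k(1+|u_k|)$. This yields

$$\int_\Omega g^2\,(1+|u|)^{2s}\,dx\,dt\le Ch^{s+p}\omega.\tag{3.9}$$

In particular, the integral in Lemma 3.1 converges in $L_2(\Omega)$.

*Step 3: distance to a common subspace.* If $s\le p$, put $V=\{0\}$ and $J=0$. If $s>p$, let $i$ be the largest integer with $2^{iD}\le N$, let $V$ be the range of $P_i$, and put $J=\lfloor i/s\rfloor$. In the latter case $2^{-i}\le h_J^s\le CN^{-1/D}$. In both cases $J\le J_1$.

Consider a block of level $j<J$, so that $s>p\ge1$. Put $h=h_j$ and $A=h/h_J$. Let $U$ be the cube of side $\varrho=h\sqrt A$ centered at $t_Q$, and let $g_1=g\mathbf 1_U$. By (3.9),

$$\|g-g_1\|^2\le Ch^{s+p}A^{-s}.$$

Since $s>1$ and $\tilde y$ is $C$-Lipschitz, (3.8) gives $|\tilde y(x,t_Q)|\le C\varrho$ wherever $g_1(x,t)\ne0$. By (3.2), $g_1$ vanishes outside a set $E\times U$, where $E\subseteq[0,1]^d$ has volume at most $C\varrho$. The projection of this set along any coordinate axis has $(D-1)$-dimensional volume at most $C\varrho^p$.

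On every line parallel to an axis, $g_1$ takes values in $\{0,\pm1\}$ and, by (3.7), has at most $C$ jumps. Averaging along that axis over dyadic intervals of length $2^{-i}$ therefore changes $g_1$ by at most $C2^{-i}\varrho^p$ in squared norm. Since $P_i$ is the product of these $D$ contractions, the same bound holds for $\|g_1-P_ig_1\|^2$. Using $2^{-i}\le h^sA^{-s}$, we obtain

$$\operatorname{dist}(g,V)^2\le Ch^{s+p}A^{p/2-s}.\tag{3.10}$$

Let $\alpha=\frac14\min(1,p/s)$, and define the decreasing sequence

$$\kappa_j=h_J^{(s+p)/2}(h_j/h_J)^{7p/8}\quad(j<J),\qquad\qquad\kappa_j=h_j^{(s+p)/2}\quad(j\ge J).$$

Then, for every $s$ and every block of level $j$,

$$\operatorname{dist}(g,V)\le C\kappa_j\,\omega^{\alpha/2}.\tag{3.11}$$

For $j\ge J$ this follows from (3.9). For $j<J$, take the geometric mean of the bounds (3.9) and (3.10) with weights $\alpha$ and $1-\alpha$, and use $(1-\alpha)(p/2-s)\le3p/4-s$.

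Set $S=\sum_{j=J_0}^{J_1}h_j^{-p}\kappa_j$. If $s>p$, the terms decrease geometrically on both sides of $j=J$, so $S\le Ch_J^{(s-p)/2}$. If $s<p$, they increase geometrically, so $S\le Ch_{J_1}^{(s-p)/2}$. Thus

$$S\le CN^{1/2-\gamma}\quad\text{if }s\ne p,\qquad\qquad S\le C\log N\quad\text{if }s=p.\tag{3.12}$$

Also $\gamma\le s/(2p)$, whence $\kappa_j\ge\kappa_{J_1}\ge N^{-\gamma-1/2}/C$ for $j\le J_1$.

*Step 4: sparsification.* Steps 1 and 2 give

$$\phi_{J_1}=C_1\pi^{-p-1}\sum_{\text{blocks}}\int g\cos\vartheta\,d\nu.$$

By (3.9), the parameters with $\omega<N^{-6}$ contribute a function of norm at most

$$C\sum_{j=J_0}^{J_1}h_j^{(s-p)/2}\,N^{-3/2}\int\omega^{1/4}d\nu\le C/N,$$

because the sum over $j$ is at most $C\sqrt N$.

Give the remaining pairs of a block and a parameter the measure $\kappa_j\omega^{\alpha/2}d\nu$. Its total mass $Z$ is at most $CS$. The rest of $\phi_{J_1}$ is the mean, under the normalized measure, of the functions $\theta g$, where

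$$\theta=\frac{C_1\pi^{-p-1}Z\cos\vartheta}{\kappa_j\,\omega^{\alpha/2}}.$$

By (3.11), (3.12), and the lower bound on $\kappa_j$, for large $N$,

$$\operatorname{dist}(\theta g,V)\le CS,\qquad|\theta|\le CN^{1+3\alpha}\log N\le N^2.$$

Let $\mathcal G$ collect these functions $\theta g$ for all $\phi\in\mathcal D$. By (3.5) and $\gamma<1$, every $\phi\in\mathcal D$ is within $CN^{-\gamma}$ of the convex hull of $\mathcal G$. The same then holds for every $m\in\mathcal B^s$.

Since $V$ does not depend on $\phi$, Lemma 3.2 applies to $\mathcal G$. With (3.7), it approximates $m$ to within $CN^{-\gamma}+CS/\sqrt N$ by a combination of at most $6N+4\le K$ functions $H(G)$, with coefficients bounded by $N\le K$. By (3.1) and dominated convergence, this combination is a limit of elements of $\mathcal F(K,\ell)$. Part (i) now follows from (3.12).

*Step 5: estimation.* Let $L=(\ell+1)^p$. Lemma 3.1 of Frouin and Pelletier (2009) bounds the empirical $L_1$ covering numbers of $\mathcal F(K,\ell)$ at radius $\varepsilon=1/(80n)$ by

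$$3\big(108eK(K+1)/\varepsilon\big)^{4+2K((d+1)L+3)}.$$

Hence (3.3), part (i), and the bound on the density give

$$\mathcal E_n(m_n)\le CK_n^{-2\gamma}+C\,\frac{K_n\log(nK_n)}n,$$

with an extra factor $\log^2K_n$ in the first term if $s=p$. The stated choices of $K_n$ yield (ii). □

To choose $K$ from the data, compute the estimates for $K=1,\dots,n$ on half of the sample, and minimize the empirical risk over them on the other half. Applied conditionally to these $n$ functions, (3.3) bounds the risk by twice that of the best $K$, plus $C\log n/n$. This proves the adaptivity claimed in Section 2.

### 3.3 Proof of Theorem 2.2

*Upper bounds.* The set $\mathcal C^s$ has entropy $O(\tau^{-p/s})$ at radius $\tau$ in the uniform norm (Kolmogorov and Tikhomirov, 1959). By (3.2), changing $a,b,c,v$ uniformly by $\tau\le1$ changes $\phi\in\mathcal D$ by at most $C\sqrt\tau$ in norm. Thus

$$\log\mathcal N(\varepsilon,\mathcal D)\le C\varepsilon^{-2p/s}.\tag{3.13}$$

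If a subset of a Hilbert space has entropy $O(\varepsilon^{-\beta})$, its absolutely convex hull has entropy $O(\varepsilon^{-\beta})$ when $\beta>2$ (Carl, Kyrezi, and Pajor, 1999, Proposition 5.5), and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ when $\beta=2$ (Gao, 2001). This gives the entropy bounds for $s\le p$.

Now let $s>p$. For $\phi=cH(y)\in\mathcal D$, both $c$ and $y$ are $C$-Lipschitz. So $H(y)$ is constant on a cube of side $2^{-i}$ unless $|y|\le C2^{-i}$ throughout that cube. By (3.2), $\|\phi-P_i\phi\|\le C2^{-i/2}$.

By (3.13) and Dudley's inequality, the expected supremum of the isonormal Gaussian process on $(I-P_i)\mathcal D$ is at most

$$C\int_0^{C2^{-i/2}}\varepsilon^{-p/s}d\varepsilon\le C2^{-i(1-p/s)/2}.$$

Passing to the closed convex hull does not change this supremum. Sudakov's inequality bounds $\varepsilon\sqrt{\log\mathcal N(\varepsilon,(I-P_i)\mathcal B^s)}$ by a constant times the same quantity (see Ledoux and Talagrand, 1991, for both inequalities). At $\varepsilon_i=2^{-iD\gamma}$, this reads

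$$\log\mathcal N\big(\varepsilon_i,(I-P_i)\mathcal B^s\big)\le C2^{iD}.$$

The image under $P_i$ of a ball of radius $2\varepsilon_{i-1}$ can be covered by $\exp(C2^{iD})$ balls of radius $\varepsilon_i$. Combining the two covers gives

$$\log\mathcal N(2\varepsilon_i,\mathcal B^s)\le\log\mathcal N(2\varepsilon_{i-1},\mathcal B^s)+C2^{iD}.$$

Since $\mathcal N(2\varepsilon_0,\mathcal B^s)=1$, summation yields $\log\mathcal N(2\varepsilon_i,\mathcal B^s)\le C\varepsilon_i^{-1/\gamma}$, as required.

For every $s$, (3.3) shows that least squares over an $\varepsilon$-net of $\mathcal B^s$ has risk at most $C\varepsilon^2+C(1+\log\mathcal N(\varepsilon,\mathcal B^s))/n$. Optimizing in $\varepsilon$ gives the upper bounds on the minimax risk.

*Lower bounds.* Let $1/h$ be a positive integer, and let $\delta=\delta_0h^s$ for a small constant $\delta_0\in(0,1]$. For $\iota=(j,k,l)\in\mathbb Z\times\mathbb Z^{d-1}\times\mathbb Z^p$ and $x=(x_1,x')$, put

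$$y_\iota(x,t)=x_1-\delta j-\delta\langle k,x'\rangle-\frac{3\delta}h\langle l,t\rangle .$$

If $s\le p$, let $I=\{0\}$. If $s>p$, let $I$ consist of all $\iota$ for which $j$ and the entries of $k$ lie in $[0,1/(2D\delta)]$, and the entries of $l$ lie in $[0,h/(6D\delta)]$. In the latter case $\delta\le h$, so $|I|\asymp\delta^{-d}(h/\delta)^p$. In both cases $0\le x_1-y_\iota\le1/2$ on $\Omega$.

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^p$, and equal to $1$ on $[1/3,2/3]^p$. Let $\Gamma=\{0,\dots,1/h-1\}^p$. For $\tau\in\{0,1\}^{I\times\Gamma}$, define

$$m_\tau(x,t)=\frac1{2|I|}\sum_{\iota\in I}H\Big(y_\iota(x,t)-\frac\delta4\sum_{\zeta\in\Gamma}\tau_{\iota,\zeta}\,\chi(t/h-\zeta)\Big).$$

The bumps have disjoint supports, so each perturbation has Hölder norm at most $C\delta h^{-s}$. Hence $m_\tau\in\mathcal B^s$ if $\delta_0$ is small enough.

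On the central part of cell $\zeta$, write $t=h\zeta+h(\mathbf 1+z)/3$ with $z\in[0,1]^p$. There,

$$y_\iota=x_1-\delta\big(j+\langle l,3\zeta+\mathbf 1\rangle+\langle k,x'\rangle+\langle l,z\rangle\big).$$

The sets $\{0\le y_\iota<\delta/4\}$ are therefore distinct slabs of the type in Lemma 3.3, and they lie in $\{0\le x_1\le1\}$. On this part of the cell, $m_\tau-m_{\tau'}$ is a combination of their indicators with coefficients $(\tau'_{\iota,\zeta}-\tau_{\iota,\zeta})/(2|I|)$. Summing Lemma 3.3(i) over the cells gives

$$\|m_\tau-m_{\tau'}\|^2\ge\frac\Delta C\,d_H(\tau,\tau'),\qquad\Delta=\frac{\delta h^p}{|I|^2},\tag{3.14}$$

where $d_H$ is the Hamming distance. Directly from the definition, $\|m_\tau-m_{\tau'}\|^2\le\Delta$ when $d_H(\tau,\tau')=1$.

The number of bits is $M=|I|h^{-p}$, and $M\Delta=\delta/|I|$. If $s\le p$, then $M=h^{-p}$ and $M\Delta=\delta$. If $s>p$, then $M\asymp\delta^{-D}$ and $M\Delta\asymp\delta^{D+1-p/s}$. In both cases,

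$$M\Delta\asymp M^{-2\gamma}.$$

For $M\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides $2^{M/8}$ vectors $\tau$ at mutual Hamming distance at least $M/8$. By (3.14), the corresponding functions are separated by $M^{-\gamma}/C$. This proves the entropy lower bound.

Finally, let $(X,T)$ be uniform on $\Omega$, and let $Y\in\{-1,1\}$ have conditional mean $m_\tau\in[0,1/2]$. Choose $h$ so that $M\asymp n^{1/(2\gamma+1)}$. If $\tau$ and $\tau'$ differ in one bit, the Kullback–Leibler divergence between the laws of the sample is at most $\frac43n\Delta\le C$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimate of $\tau$ then has expected Hamming loss at least $M/C$ for some $\tau$.

Given $\hat m$, let $m_{\hat\tau}$ be a nearest member of the family. Then $\|\hat m-m_\tau\|\ge\frac12\|m_{\hat\tau}-m_\tau\|$, and (3.14) gives

$$\mathcal E_n(\hat m)\ge M\Delta/C\asymp n^{-2\gamma/(2\gamma+1)}.\qquad\square$$

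### 3.4 Proof of Theorem 2.3

For the bound in $K$, consider

$$m(x,t)=H\Big(x_1-\frac{t_1+t_2x_2+\dots+t_{d_*}x_{d_*}}{d_*}\Big),$$

which belongs to $\mathcal D$. If $f\in\tilde{\mathcal F}(K,L)$, all the functions $f(\cdot,t)$ lie in one subspace $V$ of $L_2([0,1]^d)$ of dimension at most $K+1$. Let $E(t)=\operatorname{dist}(m(\cdot,t),V)^2$. It depends only on the first $d_*$ coordinates of $t$, and we drop the others.

Put $N=\lceil(2K+2)^{1/d_*}\rceil$. For $w\in[0,1/(2N)]^{d_*}$ and $k\in\{0,\dots,N-1\}^{d_*}$, let

$$t^k=w+k/N,\qquad\tilde t^k=t^k+(1/(4N),0,\dots,0).$$

For fixed $w$, the differences $m(\cdot,t^k)-m(\cdot,\tilde t^k)$ are indicators of $N^{d_*}$ slabs in $[0,1]^d$ as in Lemma 3.3, with $\delta=1/(d_*N)$. Part (ii) of that lemma gives

$$\sum_k\big(E(t^k)+E(\tilde t^k)\big)\ge N^{d_*-1}/C.$$

Integrating over $w$, we obtain $\|m-f\|^2\ge\int E\ge1/(CN)\ge K^{-1/d_*}/C$.

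For the bound in $L$, put $N=\lceil(2L)^{1/p}\rceil$ and $\delta=1/(2pN)$. For $k\in\{0,\dots,N-1\}^p$ and $i\in\{0,1\}$, the function

$$m_{k,i}(x,t)=H\big(t_1-x_1-\delta(k_1+k_2t_2+\dots+k_pt_p)-i\delta/4\big)$$

belongs to $\mathcal D$. For fixed $x$ with $x_1\le1/2$, the differences $m_{k,0}(x,\cdot)-m_{k,1}(x,\cdot)$ are indicators of $N^p$ slabs in $\mathcal S$. By Lemma 3.3(ii),

$$\sum_{k,i}\operatorname{dist}\big(m_{k,i}(x,\cdot),\mathcal T(L)\big)^2\ge\delta N^p/C.$$

Every $f\in\tilde{\mathcal F}(K,L)$ satisfies $f(x,\cdot)\in\mathcal T(L)$. Integrating over $x$ therefore shows that one of the $2N^p$ functions $m_{k,i}$ has squared distance at least $\delta/C\ge L^{-1/p}/C$ from $\tilde{\mathcal F}(K,L)$. The two bounds together prove the theorem. □
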